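# DESIGNING HIERARCHICAL SURVIVABLE NETWORKS WITH FEW CRITICAL NODES: IMPROVED GUARANTEES AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-tier network must connect its primary customers with high-grade facilities, reach all other customers with facilities of either grade, and give its critical customers edge-disjoint paths. For the model with two critical nodes and full back-up, Balakrishnan, Magnanti, and Mirchandani obtained polynomial-time worst-case ratios of 16/7 when the two facility costs are proportional and 3 when they are unrelated. Given a deterministic Steiner tree heuristic with ratio $\rho\le2$, we obtain $4/(4-\rho)+\varepsilon$ and $1+\rho+\varepsilon$ for every fixed $\varepsilon>0$. With the recently announced value $\rho=1.288$, these ratios are 1.475 and $2.288+\varepsilon$. When costs are proportional and the number of primary nodes is fixed, we obtain a polynomial-time approximation scheme, which replaces earlier ratios of 4/3 and 5/4. These results hold in the edge-failure model, for any fixed number of critical nodes with fixed connectivities. They need neither triangular costs nor edge duplication. For unrelated costs, we show that every NP-hard approximation gap $\gamma$ for the Steiner tree problem gives a gap of $1+\gamma-\varepsilon$ for the two-tier problem. With two primary nodes, the known ratio of 2 is optimal unless P = NP.

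---

A network provider usually has many customers who need a connection, fewer who need a high-grade connection, and a handful whose connection must survive a cable failure. Balakrishnan, Magnanti, and Mirchandani (1998), henceforth BMM, modeled this situation by combining technology choice with survivability. In their principal model, the primary facilities form a *dual path Steiner tree* (DPST): they connect the primary nodes and contain two edge-disjoint paths between two critical nodes. All the facilities together form a *dual path tree* (DPT), which also spans the remaining nodes.

BMM solve this DPST-on-DPT problem by combining a DPST heuristic of ratio $\rho_O$ with a DPT heuristic of ratio $\rho_B$. For their values $\rho_O=\rho_B=2$, their Theorem 9 gives ratios of 16/7 for proportional costs and 3 for unrelated costs. Even with two primary nodes and exact subproblem solutions, their method has ratio 4/3 for proportional costs. This ratio drops to 5/4 if costs are also triangular and the back-up path may be secondary.

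Two later streams of research bear on these bounds. The first concerns survivability. Arkin and Hassin (2008) give exact matroid methods for spanning networks with one multiconnected pair, and Jain (2001) achieves ratio 2 for arbitrary single-tier requirements. We know of no earlier ratio below 2 for the DPST problem with general costs and no edge duplication. So, even with $\rho_B=1$, BMM's theorem gives only 2 and 3.

The second stream concerns the Steiner tree ratio $\rho$. Byrka et al. (2013) reduced it to $\ln4+\varepsilon$. Preprints by Hajiaghayi and Hajiaghayi (2026) and by Li et al. (2026) go below $\ln 4$, the latter to 1.288. For triangular costs, BMM's 1-tree heuristic then has ratio $\rho+1/2=1.788$, and their proportional cost bound becomes 1.81.

This paper shows that protecting a fixed number of critical nodes adds only $\varepsilon$ to the known guarantees for unprotected networks. Section 1 states the model, and Section 2 reviews the unprotected problem. Section 3 reduces the protected problem to the unprotected one when the ratio of primary to secondary costs is bounded. In particular, it solves the DPST problem with ratio $\rho+\varepsilon$. Section 4 derives the two-tier ratios $4/(4-\rho)+\varepsilon$ and $1+\rho+\varepsilon$, and the approximation scheme for proportional costs with a fixed number of primary nodes. That scheme also improves the ratio 4/3 (Balakrishnan et al. 1994) for the proportional cost hierarchical network design problem of Current et al. (1986). Section 5 establishes the lower bounds for unrelated costs.

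Our reduction adapts the approach by which Traub, Vygen, and Zenklusen (2019) reduce the path traveling salesman problem to the tour version. We take from them the use of subproblems with bounded interfaces and the recursive guessing of optimal edges in the sparse cuts of a dual solution. The additional ingredients are an inequality for unit-capacity flows and the treatment of two facility grades. The lower bound uses a set system in the style of Lund and Yannakakis (1994) and composes a colored graph with itself. Couëtoux et al. (2017) use a related self-reduction for the maximum labeled path problem.

## 1. THE TWO-TIER SURVIVABLE NETWORK DESIGN PROBLEM

### 1.1. Problem Formulation

Let $G=(N,E)$ be an undirected graph. Edge $e$ can hold one facility, either primary at cost $c_e$ or secondary at cost $a_e$, with $0\le a_e\le c_e$. Parallel edges may be present, so edge duplication is a special case. Costs are *proportional* if $c=ra$ for some $r\ge1$. We say *unrelated* when we make no such assumption.

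A *design* is a pair $H=(H_1,H_2)$ with $H_1\subseteq H_2\subseteq E$. Here $H_1$ holds the primary edges and $H_2$ holds all chosen edges. Its cost is

$$z(H)=c(H_1)+a(H_2\setminus H_1).$$

We take unions of designs tier by tier. A union costs at most the sum of its parts.

An instance specifies a root, node 1, and node sets $\{1\}\subseteq P_1\subseteq P_2\subseteq N$. It also specifies $q\ge0$ *path requirements* $(s_j,t_j,K_j,l_j)$, with $s_j\ne t_j$, $K_j$ a positive integer, and $l_j\in\{1,2\}$.

**Problem [TT]:** Minimize $z(H)$ subject to

$$H_l\text{ connects the nodes of }P_l\quad\text{for }l=1,2,\tag{1.1}$$

$$H_{l_j}\text{ contains }K_j\text{ edge-disjoint }s_j\text{-to-}t_j\text{ paths}\quad\text{for }j=1,\dots,q.\tag{1.2}$$

We assume the instance is feasible, and write $H^*$ for an optimal design and $Z^*$ for its cost. **Throughout, $\sum_jK_j\le\kappa$ for a fixed integer $\kappa\ge1$.** The sets $P_1$ and $P_2$ can be arbitrarily large. The *core problem* is [TT] without constraints (1.2).

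For $X\subseteq E$ and $S\subseteq N$, let $\delta_X(S)$ be the set of edges of $X$ with exactly one end in $S$. Let $X[S]$ be the set of those with both ends in $S$. We use the latter notation for graphs and designs as well.

### 1.2. Special Cases

An instance is *spanning* if $P_2=N$. We then call $P=P_1$ the set of primary nodes. BMM's edge-failure models are spanning instances with $1,2\in P$.

- The single requirement $(1,2,2,1)$ gives the *full back-up* model DPST-on-DPT. It is called DP-on-DPT when $P=\{1,2\}$.
- The single requirement $(1,2,2,2)$ gives the *partial back-up* model ST-on-DPT. It is called SP-on-DPT when $P=\{1,2\}$.

The spanning core problem is the two-level network design problem. With $P=\{1,2\}$, it is the hierarchical network design problem.

When $a=c$, grades are immaterial. We obtain a *single-tier* problem: connect a terminal set and meet the path requirements at least cost. The DPST problem is of this form.

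## 2. A COMPOSITE HEURISTIC FOR THE CORE PROBLEM

From now on, $\rho\in[1,2]$ denotes the ratio of a deterministic polynomial-time Steiner tree heuristic.

### 2.1. A Known Worst-case Result

The following result is due to Balakrishnan et al. (1994, 1996). We include a short proof.

**Proposition 1.** *The spanning core problem with proportional costs has a polynomial-time heuristic with ratio $4/(4-\rho)$.*

**Proof.** Let $A$ be the secondary cost of a minimum spanning tree, and let $\ell=a(H_1^*)$. Then $Z^*\ge(r-1)\ell+A$. Making the whole tree primary costs $rA$. Combining a primary Steiner tree with a secondary spanning tree costs at most $\rho r\ell+A$. Let $Z$ be the smaller of the two costs, and let $x=1-1/r$. Then

$$Z^*\ge\frac x\rho(\rho r\ell+A)+\Big(1-\frac x\rho\Big)(1-x)\,rA\ge\Big(1-x+\frac{x^2}\rho\Big)Z\ge\Big(1-\frac\rho4\Big)Z.\qquad\square$$

### 2.2. Heuristic Analysis Strategy

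We can solve the core problem first and then buy *repairs* that supply the missing paths. If the repairs are cheap, this design is good. If one is expensive, its dual solution identifies cuts that contain few optimal edges each, but whose optimal edges together have substantial cost. We enumerate those edges, split the graph along the cuts, and repeat in each piece. Successive rounds cut disjoint sets of optimal edges, so the repairs must be cheap in one of the first few rounds.

## 3. SOLUTION METHOD AND ANALYSIS FOR BOUNDED COST RATIOS

In this section, $c\le ra$ for a fixed constant $r\ge1$. Costs need not be proportional.

Given $\emptyset\ne I\subseteq W\subseteq N$, the *derived core instance* contracts $I$ to a root in $G[W]$. Its tier $l$ terminals are the root and the nodes of $(P_l\cap W)\setminus I$. We suppose that a deterministic polynomial-time heuristic $\mathcal A$ has ratio $\alpha\ge1$ on all feasible derived core instances.

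### 3.1. Subproblems and Repairs

A *subproblem* $\sigma=(W,\Pi_1,\Pi_2,b^1,\dots,b^q)$ consists of a nonempty set $W\subseteq N$, partitions $\Pi_1,\Pi_2$ of possibly empty sets $I_1\subseteq I_2\subseteq W$, and integer vectors $b^j$ on $W$ whose entries sum to zero. Its *size* is the largest of $|I_2|,\|b^1\|_1,\dots,\|b^q\|_1$. A design $D$ in $G[W]$ *solves* $\sigma$ if:

**(F1)** for $l=1,2$, each block of $\Pi_l$ lies in one component of $(W,D_l)$;

**(F2)** for $l=1,2$, the set $D_l$ joins each node of $P_l\cap W$ to some node of $I_l$; and

**(F3)** for each $j$ separately, $D_{l_j}$ carries a flow with net outflow vector $b^j$ and at most one unit on each edge.

We can check these conditions in polynomial time. A subproblem is solvable exactly when $(E[W],E[W])$ solves it. Problem [TT] is the subproblem $\sigma_0$ with $W=N$ and $I_1=I_2=\{1\}$, in which $b^j$ equals $K_j$ at $s_j$, $-K_j$ at $t_j$, and zero elsewhere.

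We use the Steiner forest algorithm of Goemans and Williamson (1995). Given nonnegative costs $c$ and node pairs that can be joined, it finds in polynomial time a forest $J$ joining each pair. It also finds a laminar family $\mathcal L$ of node sets, each separating some pair, and weights $y_S\ge0$ satisfying

$$\sum_{S\in\mathcal L:\,e\in\delta_E(S)}y_S\le c_e\quad\text{for every edge }e,\qquad c(J)\le2\sum_{S\in\mathcal L}y_S.\tag{3.1}$$

We call $J$ a *GW forest*. The following heuristic applies to any solvable subproblem and breaks ties by a fixed rule.

**Core and Repair (CR) Heuristic.**

*Step 1.* If $I_2=\emptyset$, let $C$ be the empty design. Otherwise, apply $\mathcal A$ to the core instance derived from $W$ and $I_2$, and let $C$ be the corresponding design in $G[W]$. Form a set $R$ by choosing one node of $P_1$ from each component of $(W,C_1)$ that meets $P_1$.

*Step 2.* Using the costs $c$, compute the following $q+2$ repairs in $G[W]$:

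- (a) a GW forest joining all pairs that share a block of $\Pi_1$ or of $\Pi_2$;
- (b) a GW forest that, with $I_1$ contracted, joins each node of $R\setminus I_1$ to the contracted node (this repair is empty if $R\subseteq I_1$);
- (c) for each $j$, the edges used by a minimum cost integer flow with net outflows $b^j$ and unit capacities.

*Step 3.* Add primary facilities to $C$ on all edges of all repairs.

Let $D$ be any solution of $\sigma$. By (F2), $D$ remains feasible for the core instance after we contract $I_2$, and so

$$z(C)\le\alpha z(D).\tag{3.2}$$

The set $D_2$ is feasible for each problem in Step 2, so all repairs exist. Every component represented in $R$ contains a node of $I_2$, and therefore $|R|\le|I_2|$.

The output solves $\sigma$. Repair (a) ensures (F1), the design $C$ and repair (b) ensure (F2), and repairs (c) ensure (F3).

**Proposition 2.** *With each repair $J$ of a solvable subproblem $\sigma$, we can compute in polynomial time a laminar family $\mathcal L_J$ of nonempty subsets of $W$ with the following properties. Suppose $\sigma$ has size at most $k$, where $k\ge1$.*

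*(i) At most $k+1$ members of $\mathcal L_J$ are pairwise disjoint.*

*(ii) Let $D$ solve $\sigma$, let $X=D_2$, and let $h\ge2k$. Call $S\in\mathcal L_J$ light if $|\delta_X(S)|\le h$, and let $X'$ be the union of the sets $\delta_X(S)$ over all light $S$. Then*

$$c(J)\le2c(X')+\frac{2k}h\,c(X).\tag{3.3}$$

**Proof.** *Case 1: $J$ is a GW forest.* Use the family in (3.1), expanding the contracted node for repair (b). For repair (a), every member meets $I_2$. For repair (b), every member meets $R$ or contains $I_1$. This proves (i).

Since $X$ joins the required pairs, it crosses every member. Each light member is therefore crossed by an edge of $X'$, and by (3.1) the light members have total weight at most $c(X')$. Each other member is crossed by more than $h$ edges of $X$, so these members have total weight at most $c(X)/h$. Inequality (3.3) follows.

*Case 2: $J$ is the support of a flow with net outflows $b$.* Model each edge by two opposite unit-capacity arcs. Since costs are nonnegative, the optimal flow can be chosen to use at most one of them. Complementary slackness (see Ahuja et al. 1993) gives node potentials $\pi$ such that

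$$\begin{aligned}\pi_v-\pi_u&\ge c_e&&\text{if }e\in J\text{ carries flow from }u\text{ to }v,\\|\pi_v-\pi_u|&\le c_e&&\text{if }e=\{u,v\}\in E[W]\setminus J.\end{aligned}\tag{3.4}$$

Let $\mathcal L_J$ consist of the nonempty sets $S_\theta=\{v\in W:\pi_v\le\theta\}$. They form a chain, so (i) holds.

Fix $S=S_\theta$. By (3.4), every edge of $\delta_J(S)$ carries flow out of $S$. Hence $|\delta_J(S)|=b(S)\le k$. Since $X$ also carries a flow with net outflows $b$, we have $|\delta_X(S)|\ge|\delta_J(S)|$.

If $S$ is light, then $\delta_X(S)\subseteq X'$, and so

$$|\delta_{J\setminus X'}(S)|=|\delta_{J\setminus X}(S)|\le|\delta_{X\setminus J}(S)|=|\delta_{X'\setminus J}(S)|.$$

If $S$ is not light, then $|\delta_{X\setminus J}(S)|\ge h-k\ge h/2$, while $|\delta_{J\setminus X'}(S)|\le k$. In either case,

$$|\delta_{J\setminus X'}(S_\theta)|\le|\delta_{X'\setminus J}(S_\theta)|+\frac{2k}h\,|\delta_{X\setminus J}(S_\theta)|.$$

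Integrate over $\theta$. An edge $\{u,v\}$ crosses $S_\theta$ on an interval of length $|\pi_u-\pi_v|$. The edges on the left belong to $J$ and those on the right do not, so (3.4) gives

$$c(J\setminus X')\le c(X'\setminus J)+\frac{2k}h\,c(X\setminus J).$$

Adding $c(J\cap X')$ to both sides proves (3.3). $\square$

The coefficient of $c(X')$ in (3.3) does not depend on $k$. We need this property because subproblem sizes grow from round to round.

### 3.2. Splitting an Optimal Design

For each $j$, fix a flow $f^j$ that sends one unit along each of $K_j$ edge-disjoint $s_j$-to-$t_j$ paths in $H^*_{l_j}$. For nonempty $W\subseteq N$, let $\partial(W)=|\delta_{H_2^*}(W)|$. A node of $W$ is a *port* of $W$ if it is the root or an end of an edge of $\delta_{H_2^*}(W)$. Define the *induced subproblem* $\sigma(W)$ as follows.

- $I_l(W)$ consists of the ports of $W$ that $H_l^*$ joins to the root.
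- Two nodes of $I_l(W)$ share a block of $\Pi_l$ if $H_l^*[W]$ joins them.
- $b^j$ is the net outflow vector of the restriction of $f^j$ to $E[W]$.

The size of $\sigma(W)$ is at most $\partial(W)+2\kappa$, and $\sigma(N)=\sigma_0$.

**Proposition 3.** *The design $H^*[W]$ solves $\sigma(W)$. Moreover, suppose nonempty sets $W'$ and $W''$ partition $W$, and let $Y$ consist of the facilities of $H^*$ between them. If $D'$ solves $\sigma(W')$ and $D''$ solves $\sigma(W'')$, then $D=D'\cup D''\cup Y$ solves $\sigma(W)$.*

**Proof.** Suppose $H_l^*$ joins $v\in W$ to the root. Follow such a path until it reaches the root or is about to leave $W$. We see that

$$H_l^*[W]\text{ joins }v\text{ to a node of }I_l(W).\tag{3.5}$$

Thus $H^*[W]$ satisfies (F2). It satisfies (F1) and (F3) by definition.

Now consider $D$. For each $j$, add the flows in $D'$ and $D''$ to the flow that $f^j$ sends between $W'$ and $W''$. These three flows use disjoint edges. Their sum has the same net outflows as the restriction of $f^j$ to $E[W]$. This proves (F3).

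Let $I=I_l(W')\cup I_l(W'')$, and note that $I_l(W)\subseteq I$. We claim that $D_l$ joins any two nodes of $I$ that $H_l^*[W]$ joins. Take a path between them in $H_l^*[W]$. Its edges between $W'$ and $W''$ belong to $Y_l$, and their ends belong to $I$. Each remaining segment stays on one side, and its ends share a block of that side's partition $\Pi_l$. By (F1) for that side, we can replace the segment by a path in $D'_l$ or $D''_l$. This proves the claim, and hence (F1).

Finally, $D'_l\cup D''_l$ joins each node of $P_l\cap W$ to some $v\in I$. By (3.5) and the claim, $D_l$ joins $v$ to $I_l(W)$. This proves (F2). $\square$

### 3.3. A Dynamic Program

For fixed $0<\varepsilon\le1$, define the constants

$$T=\lceil4(q+2)r/\varepsilon\rceil,\qquad k_0=2\kappa,\qquad k_{i+1}=k_i+(k_i+2)Tk_i.$$

**Cut Decomposition (CD) Heuristic.**

*Step 1.* Set $\mathcal W_0=\{N\}$. For $i=0,\dots,T-1$, form $\mathcal W_{i+1}$ as follows. For every $W\in\mathcal W_i$, every solvable subproblem on $W$ of size at most $k_i$, and each of its repairs $J$, include all nonempty sets

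$$S_0\setminus(S_1\cup\dots\cup S_p),\qquad0\le p\le k_i+1,\quad S_0,\dots,S_p\in\mathcal L_J\cup\{W\}.$$

Let $\mathcal W=\mathcal W_0\cup\dots\cup\mathcal W_T$.

*Step 2.* Process all solvable subproblems $\sigma$ of size at most $k_T$ on sets $W\in\mathcal W$, in order of increasing $|W|$. Store as $D(\sigma)$ the cheapest of the following designs that solves $\sigma$:

- (a) the output of the CR heuristic;
- (b) every union $D(\sigma')\cup D(\sigma'')\cup Y$, where $\sigma'$ and $\sigma''$ are stored subproblems whose node sets partition $W$, and $Y$ is a design with at most $k_T$ edges, all between those two sets.

*Step 3.* Return $D(\sigma_0)$.

**Theorem 4.** *Fix $\kappa$, $r$, and $\varepsilon\in(0,1]$. Suppose $c\le ra$, and a deterministic polynomial-time heuristic has ratio $\alpha$ on the feasible derived core instances. Then the CD heuristic runs in polynomial time and finds a feasible design for [TT] of cost at most $(\alpha+\varepsilon)Z^*$.*

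**Proof.** Each laminar family has at most $2|N|$ members, and each node set supports polynomially many subproblems of constant size. Each of the $T$ rounds of Step 1 therefore multiplies the number of sets by at most a polynomial. Step 2 examines polynomially many designs. The output solves $\sigma_0$ by construction.

Call $W\in\mathcal W$ *admissible* if $\partial(W)+2\kappa\le k_T$. The heuristic then stores a design for $\sigma(W)$, and we define its *excess* as

$$\operatorname{ex}(W)=z(D(\sigma(W)))-z(H^*[W]).$$

Set $\operatorname{ex}(\emptyset)=0$. If admissible sets $W',W''$ partition an admissible set $W$, then at most $k_T$ optimal edges run between them. Proposition 3 and Step 2(b) give

$$\operatorname{ex}(W)\le\operatorname{ex}(W')+\operatorname{ex}(W'').\tag{3.6}$$

Let $J_W$ be a most expensive repair of $\sigma(W)$. Step 2(a) and (3.2) give

$$\operatorname{ex}(W)\le(\alpha-1)z(H^*[W])+(q+2)c(J_W).\tag{3.7}$$

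We now construct successively finer partitions $\mathcal P_0=\{N\},\mathcal P_1,\dots,\mathcal P_T$ of $N$. Every $W\in\mathcal P_i$ will belong to $\mathcal W_i$ and satisfy $\partial(W)+2\kappa\le k_i$.

Given $W\in\mathcal P_i$ with $i<T$, apply Proposition 2 to $J_W$ with $D=H^*[W]$, $k=k_i$, and $h=Tk_i$. Let $\mathcal M$ consist of $W$ and the light members of $\mathcal L_{J_W}$. For $S\in\mathcal M$, let $S_1,\dots,S_p$ be its maximal proper subsets in $\mathcal M$. They are disjoint, so $p\le k_i+1$. Put

$$S^{(t)}=S\setminus(S_1\cup\dots\cup S_t),\qquad0\le t\le p.$$

An optimal edge leaving $S^{(t)}$ either leaves $W$, or lies within $W$ and crosses one of $S,S_1,\dots,S_t$. Consequently,

$$\partial(S^{(t)})+2\kappa\le k_i+(k_i+2)h=k_{i+1}.$$

Each nonempty $S^{(t)}$ belongs to $\mathcal W_{i+1}$, and so it is admissible. The case $t=0$ shows that all members of $\mathcal M$ are admissible. Removing $S_1,\dots,S_p$ one at a time and using (3.6), we obtain

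$$\operatorname{ex}(S)\le\operatorname{ex}(S^{(p)})+\sum_{t=1}^p\operatorname{ex}(S_t).$$

The nonempty remainders $S^{(p)}$, for $S\in\mathcal M$, partition $W$. We place them in $\mathcal P_{i+1}$. By induction over $\mathcal M$, their excesses sum to at least $\operatorname{ex}(W)$. Hence

$$\operatorname{ex}(N)\le\sum_{W\in\mathcal P_i}\operatorname{ex}(W)\quad\text{for every }i.\tag{3.8}$$

Let $E_i$ be the set of edges of $H_2^*$ that lie within a part of $\mathcal P_i$. Then $H_2^*=E_0\supseteq E_1\supseteq\dots\supseteq E_T$. Every light set in round $i$ is a union of parts of $\mathcal P_{i+1}$. The sets $X'$ of Proposition 2, taken over $W\in\mathcal P_i$, are therefore disjoint subsets of $E_i\setminus E_{i+1}$. Combining (3.3), (3.7), and (3.8) gives

$$\operatorname{ex}(N)\le(\alpha-1)Z^*+(q+2)\Big(2c(E_i\setminus E_{i+1})+\frac2Tc(H_2^*)\Big).$$

Average this inequality over $i=0,\dots,T-1$. The sets $E_i\setminus E_{i+1}$ are disjoint, and $c(H_2^*)\le rZ^*$. Therefore

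$$z(D(\sigma_0))-Z^*=\operatorname{ex}(N)\le(\alpha-1)Z^*+\frac{4(q+2)r}TZ^*\le(\alpha-1+\varepsilon)Z^*.\qquad\square$$

### 3.4. Single-tier Models

**Corollary 5.** *For fixed $\kappa$ and $\varepsilon>0$, the single-tier problem, and in particular the DPST problem, has a polynomial-time heuristic with ratio $\rho+\varepsilon$. The ratio is $1+\varepsilon$ if every node is a terminal, or if the number of terminals is fixed.*

**Proof.** Apply Theorem 4 with $r=1$, $P_1=\{1\}$, and $P_2$ equal to the terminal set. The derived core instances are Steiner tree problems. If every node is a terminal, they are minimum spanning tree problems.

If the number of terminals is fixed, replace each nonroot terminal by a requirement of one path to the root, and set $P_2=\{1\}$. The empty design then solves every derived core instance. $\square$

## 4. HEURISTIC ANALYSIS OF THE TWO-TIER MODELS

We now consider spanning instances and drop the bound on the cost ratio. Fix $0<\varepsilon\le1$, and let $\eta=\varepsilon/3$.

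### 4.1. Arbitrarily Many Primary Nodes

The *overlay problem* uses the costs $c$ to connect $P$ and meet the path requirements with $l_j=1$. The *base problem* uses the costs $a$ to connect $N$ and meet all path requirements. Both are single-tier problems, with feasible solutions $H_1^*$ and $H_2^*$, respectively.

Let $F_O$ and $F_B$ be the solutions that Corollary 5 provides with accuracy $\eta$. The design $(F_O,F_O\cup F_B)$ is feasible, and its cost is at most

$$(\rho+\eta)\,c(H_1^*)+(1+\eta)\,a(H_2^*).\tag{4.1}$$

Both $c(H_1^*)$ and $a(H_2^*)$ are at most $Z^*$. So, for unrelated costs, this design has ratio at most $1+\rho+2\eta$.

For proportional costs $c=ra$, we distinguish two cases.

*Case 1: $r>1/\eta$.* Here $a(H_2^*)\le\eta\,c(H_1^*)+a(H_2^*\setminus H_1^*)$. Expression (4.1) is then at most $(\rho+3\eta)Z^*$.

*Case 2: $r\le1/\eta$.* Theorem 4 applies with the constant cost ratio bound $1/\eta$. The derived core instances are spanning and have proportional costs. Any heuristic with ratio $\alpha$ for such instances therefore gives ratio $\alpha+\varepsilon$.

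Proposition 1 permits $\alpha=4/(4-\rho)$. This value is at least $\rho$, because $(2-\rho)^2\ge0$. We have proved our main result.

**Theorem 6.** *For fixed $\kappa$ and $\varepsilon>0$, spanning instances of [TT], including the DPST-on-DPT problem, have deterministic polynomial-time heuristics with worst-case ratios*

$$\omega_{\rm prop}\le\frac4{4-\rho}+\varepsilon\qquad\text{and}\qquad\omega_{\rm unrel}\le1+\rho+\varepsilon$$

*for proportional and unrelated costs, respectively. More generally, any deterministic polynomial-time heuristic with ratio $\alpha$ for the proportional cost two-level network design problem gives $\omega_{\rm prop}\le\max\{\alpha,\rho\}+\varepsilon$.*

The derandomized algorithm of Byrka et al. (2013) gives ratios of 1.531 and 2.387. The deterministic 1.288-approximation of Li et al. (2026, Theorem 1.1) gives 1.475 and $2.288+\varepsilon$.

### 4.2. A Fixed Number of Primary Nodes

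Suppose $|P|$ is fixed. By Corollary 5, bound (4.1) holds with 1 in place of $\rho$. Case 1 thus gives ratio $1+\varepsilon$.

When the cost ratio is bounded, replace each nonroot primary node $v$ by the requirement $(1,v,1,1)$, and set $P_1=\{1\}$. The feasible designs do not change, and $\kappa$ grows by less than $|P|$. Each derived core instance is now a minimum spanning tree problem with costs $a$. Theorem 4 therefore applies with $\alpha=1$, and we obtain the following result.

**Theorem 7.** *For fixed $\kappa$ and $|P|$, spanning instances of [TT] have a polynomial-time approximation scheme in each of these settings:*

*(i) costs are proportional, with the ratio $r$ part of the input;*

*(ii) $c\le ra$ for a fixed constant $r$.*

*This conclusion applies, in particular, to the DP-on-DPT problem, the edge-failure SP-on-DPT problem, and the hierarchical network design problem.*

BMM's examples show that their ratios of 4/3 and 5/4 are tight for their heuristics even when both subproblems are solved exactly. Theorem 7 thus cannot be obtained by improving the subroutines of those heuristics.

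## 5. LIMITS ON WORST-CASE PERFORMANCE FOR UNRELATED COSTS

The term 1 in the bound $1+\rho+\varepsilon$ arises because we buy the base network without any credit for the primary edges. We show that, in the worst case, finding primary edges that earn such credit is NP-hard.

### 5.1. A Colored Path Construction

A *label cover* instance consists of a bipartite graph without isolated vertices, its nonempty edge set $\mathcal C$ of *constraints*, a label set $\Sigma$, and a map $\psi_e:\Sigma\to\Sigma$ for each constraint. We write $e=(v,w)$ with $v$ on the left. A labeling $\lambda$ satisfies $e$ if $\psi_e(\lambda(v))=\lambda(w)$.

We use the following consequence of Arora et al. (1998) and Raz (1998). For each fixed $\xi>0$, a polynomial-time reduction maps a 3-CNF formula $\varphi$ to a label cover instance with $|\Sigma|$ constant. If $\varphi$ is satisfiable, some labeling satisfies every constraint. Otherwise, no labeling satisfies more than a fraction $\xi$ of them.

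A *gadget* is an edge-colored graph with two distinguished nodes, its *poles*. An edge set $X$ of a gadget is *anchored* if every edge of $X$ is connected to a pole within $X$.

**Proposition 8.** *For each fixed $\eta\in(0,1)$, we can map a formula $\varphi$ in polynomial time to a gadget $\Gamma$, whose edges use some number $L$ of colors, with these properties.*

*(i) Every path between the poles has at least $L$ edges.*

*(ii) If $\varphi$ is satisfiable, some path between the poles uses each color exactly once.*

*(iii) If $\varphi$ is unsatisfiable, any anchored sets $X_1,\dots,X_n$ together use at most $\eta\,(L+\sum_t|X_t|)$ colors.*

**Proof.** Let $M=\lceil1/\eta\rceil$ and $\beta=2^{-12M}/12$. Choose an integer $d$ with $(1-\beta)^d\le\eta$. Take the label cover instance for $\xi=1/(144M^2)$.

*Construction.* Let $U=\{1,2,3\}\times\mathcal C\times\{0,1\}^\Sigma$. For a left vertex $v$, a right vertex $w$, and a label $i$, define

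$$Q(v,i)=\{(e,x):e\text{ meets }v,\ x_{\psi_e(i)}=1\},\qquad Q(w,i)=\{(e,x):e\text{ meets }w,\ x_i=0\}.$$

For any vertex $u$, each set $Q(u,i)$ has $n_u=\deg(u)2^{|\Sigma|-1}$ elements. The *branch* $(u,i)$ is a path of $3n_u$ edges. For $s=1,2,3$, its $s$th third uses each color of $\{s\}\times Q(u,i)$ once.

Join the branches of each vertex in parallel, and join the resulting blocks in series. Call this gadget $\Gamma_1$. It uses every color of $U$, and each path between its poles has $\sum_u3n_u=|U|$ edges. A labeling that satisfies every constraint selects such a path with each color exactly once.

Let $\Gamma_0$ be a single edge colored by the empty word. Obtain $\Gamma_{j+1}$ from $\Gamma_1$ by replacing each edge, of color $g$ say, with a copy of $\Gamma_j$ whose colors are prefixed by $g$. Set $\Gamma=\Gamma_d$ and $L=|U|^d$. This gadget has polynomial size, and (i) and (ii) follow by induction.

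*Proof of (iii).* For a word $p\in U^j$, the edges whose colors begin with $p$ form copies of $\Gamma_{d-j}$, which we call *$p$-copies*. A $p$-copy meets the rest of $\Gamma$, and the poles of $\Gamma$, only at its own poles. The part of each $X_t$ in a $p$-copy is therefore anchored in that copy. Define

$$m(p)=|U|^{j-d}\sum_t\big|\{e\in X_t:\text{the color of }e\text{ begins with }p\}\big|.$$

For $j<d$, the average of $m(pg)$ over $g\in U$ equals $m(p)$.

We claim that if $j<d$ and $m(p)\le M$, then $m(pg)=0$ for at least a fraction $\beta$ of the letters $g\in U$.

Let $\Lambda_u$ be the set of labels $i$ for which some $X_t$, in some $p$-copy, has an edge in the middle third of the expanded branch $(u,i)$. By anchoring, that $X_t$ crosses an entire outer third of the branch. It thus has at least $n_u|U|^{d-j-1}$ edges in the branch. Distinct pairs $(u,i)$ account for distinct edges, so

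$$\sum_un_u|\Lambda_u|\le M|U|.$$

Equivalently, the average of $|\Lambda_v|+|\Lambda_w|$ over the constraints $(v,w)$ is at most $6M$. Call a constraint *short* if this sum is at most $12M$. At least half of the constraints are short.

Label each vertex $u$ independently and uniformly from $\Lambda_u$, or arbitrarily if $\Lambda_u$ is empty. A short constraint $e=(v,w)$ with $\psi_e(\Lambda_v)\cap\Lambda_w\ne\emptyset$ is satisfied with probability at least $1/(36M^2)$. Such constraints therefore form at most a fraction $36M^2\xi=1/4$ of $\mathcal C$. Hence at least a quarter of all constraints are short and have $\psi_e(\Lambda_v)\cap\Lambda_w=\emptyset$.

For each of these constraints, at least a fraction $2^{-12M}$ of the vectors $x$ equal 0 on $\psi_e(\Lambda_v)$ and 1 on $\Lambda_w$. For such an $x$, the letter $g=(2,e,x)$ occurs only in the middle thirds of branches $(u,i)$ with $i\notin\Lambda_u$. Thus $m(pg)=0$. These letters form at least a fraction $\frac13\cdot\frac14\cdot2^{-12M}=\beta$ of $U$, which proves the claim.

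Now choose a color uniformly from $U^d$, and let $m_j$ be the value of $m$ on its prefix of length $j$. The sequence $m_0,\dots,m_d$ is a nonnegative martingale with $m_0=\sum_t|X_t|/L$. By the maximal inequality, it ever exceeds $M$ with probability at most $m_0/M\le\eta m_0$. By the claim, it stays in $(0,M]$ throughout with probability at most $(1-\beta)^d\le\eta$. The chosen color is used only if every $m_j$ is positive. It is therefore used with probability at most $\eta(1+m_0)$, which proves (iii). $\square$

### 5.2. Lower Bounds for Full and Partial Back-up

Call a rational number $\gamma\ge1$ a *hard Steiner gap* if some polynomial-time reduction maps each formula $\varphi$ to a Steiner tree instance with at least two terminals and a number $B>0$, with the following property. The optimal cost is at most $B$ if $\varphi$ is satisfiable, and at least $\gamma B$ otherwise. The reduction of Chlebík and Chlebíková (2008) shows that every rational $\gamma\in[1,96/95)$ is a hard Steiner gap.

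**Theorem 9.** *For unrelated costs and every $\varepsilon>0$, it is NP-hard to approximate*

*(i) the DPST-on-DPT and ST-on-DPT problems within $1+\gamma-\varepsilon$, for every hard Steiner gap $\gamma$; and*

*(ii) the DP-on-DPT and SP-on-DPT problems within $2-\varepsilon$.*

**Proof.** We may assume that the Steiner graph $G_0$ has unit costs and that $B$ is a polynomially bounded integer. To see this, cap all costs at $\gamma B$. Then replace each edge of cost $w$ by a path of $\lfloor wtn/B\rfloor+1$ unit edges, where $n$ is the original number of nodes and $t$ is a large fixed integer. The two thresholds become $(t+1)n$ and $\gamma tn$, so the loss in $\gamma$ is arbitrarily small.

Let $P$ be the terminal set, and name two of its nodes 1 and 2. Fix an integer $\Delta\ge3$. Apply Proposition 8 to the same formula with $\eta=1/\Delta^2$, and put $\Omega=(1+\gamma)\Delta BL$. We build the network in four steps.

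1. Replace each edge of $G_0$ by $B$ parallel copies of $\Gamma$, numbered $1,\dots,B$. In every copy numbered $j$, rename color $g$ as $(j,g)$. The resulting graph $G_1$ uses $BL$ colors.
2. Replace each edge of $G_1$ by a path of $\Delta$ *unit edges* with $a=c=1$. The path inherits the edge's color.
3. For each color and each $s=1,\dots,\Delta-1$, add a *hub* adjacent to the $s$th interior node of every path of that color. Also join node 1 to every other node of $G_1$. All these *auxiliary edges* have $a=0$ and $c=\Omega$.
4. For full back-up only, reduce the primary cost of the auxiliary edge $\{1,2\}$ to zero.

*Suppose $\varphi$ is satisfiable.* Take a Steiner tree of $G_0$ with at most $B$ edges, and map $\{1,\dots,B\}$ onto its edges. For each $j$, install primary facilities along the path of Proposition 8(ii) in copy $j$ of the assigned edge. Install secondary facilities on all auxiliary edges, and make $\{1,2\}$ primary in the full back-up case.

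The primary unit edges connect $P$ and use every color. Every hub, and hence every node, is thus joined to node 1. Edge $\{1,2\}$ supplies the back-up path. The design is feasible and costs $\Delta BL$.

*Suppose $\varphi$ is unsatisfiable.* Let $H$ be a feasible design of cost less than $\Omega$. Apart from edge $\{1,2\}$ in the full back-up case, $H_1$ contains only unit edges. These unit edges connect $P$, since in the full back-up case $H_1$ contains a 1-to-2 path that avoids edge $\{1,2\}$. Let $F$ be the edge set of their component containing $P$.

Consider the edges of $G_0$ for which $F$ crosses some copy of $\Gamma$ from pole to pole. They connect $P$ in $G_0$, so there are at least $\gamma B$ of them. By Proposition 8(i),

$$|F|\ge\gamma\Delta BL.\tag{5.1}$$

Let $X$ consist of the edges of $G_1$ whose paths contain an edge of $F$. Then $|X|\le|F|$. Since $F$ is connected and contains node 1, the part of $X$ in each copy of $\Gamma$ is anchored. Apply Proposition 8(iii) to the copies numbered $j$, and sum over $j$. We find that $X$ uses at most $\eta(BL+|F|)$ colors.

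Take a color that $X$ does not use. Its hubs and their neighbors form $\Delta-1$ disjoint stars, none containing node 1. Every edge leaving one of these stars is a unit edge of that color. To connect the stars to node 1, $H_2$ must contain at least $\Delta-1$ such edges, and none of them is in $F$. Therefore, using (5.1),

$$\begin{aligned}z(H)&\ge|F|+(\Delta-1)\big(BL-\eta(BL+|F|)\big)\\&\ge(1-1/\Delta)|F|+(\Delta-2)BL\\&\ge(1-2/\Delta)(1+\gamma)\Delta BL.\end{aligned}$$

Designs of cost at least $\Omega$ satisfy this bound as well. Choosing $\Delta$ large proves (i).

For (ii), use the same construction with $G_0$ a single edge, $P=\{1,2\}$, and $B=\gamma=1$. $\square$

Thus, unless P = NP, no polynomial-time method improves BMM's ratio of 2 for the unrelated cost DP-on-DPT problem. For the DPST-on-DPT problem, Theorems 6 and 9 show that Steiner tree guarantees and Steiner tree gaps both carry over with the same additive term of 1, up to $\varepsilon$.

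## 6. CONCLUSION

We have reduced two-tier survivable network design with a fixed number of required paths to design without protection, and we have shown that the additive term in the unrelated cost bound is unavoidable. Table I compares the guarantees. The earlier values already assume an exact DPT solution and $\rho=1.288$.

**Table I. Earlier and New Worst-case Ratios**

| Problem | Costs | Earlier ratio | This paper |
|---|---|---|---|
| DPST | Nonnegative | 2 (1.788 if triangular) | $1.288+\varepsilon$ |
| DPST-on-DPT | Proportional | 2 (1.81 if triangular) | 1.475 |
| DPST-on-DPT | Unrelated | 3 | $2.288+\varepsilon$; NP-hard below $2+1/95$ |
| DP-on-DPT | Proportional | 4/3 | $1+\varepsilon$ |
| SP-on-DPT (edge failure) | Proportional | 4/3 (5/4 if triangular) | $1+\varepsilon$ |
| DP-on-DPT | Unrelated | 2 | NP-hard below 2 |

Several questions remain. The exponent in the running time of the CD heuristic grows very rapidly with $\kappa$ and $1/\varepsilon$, so the method is not practical as stated. We have not treated connectivities that grow with the input, or the path-failure version of partial back-up. Finally, with arbitrarily many primary nodes we match, but do not improve, the ratio $4/(4-\rho)$ for the unprotected proportional cost problem. By Theorem 6, any reduction of that ratio toward $\rho$ would carry over to the survivable models.
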